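\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rt}{\tilde{R}}
\newcommand{\Vt}{\tilde{V}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDRa}{\mathrm{FDR}_{\mathrm{attack}}}
\newcommand{\FDRo}{\mathrm{FDR}^{*}_{\mathrm{attack}}}
\newcommand{\Bin}{\mathrm{Bin}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Byzantine Attacks and the Exact Worst-Case False Discovery Rate in Distributed Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far a Byzantine attacker can raise the false discovery rate (FDR) of the Benjamini--Hochberg (BH) procedure when it controls some nodes of a network and cannot see the others. Zhang, Pournaderi, Xiang, and Varshney analyzed two particular attacks, the oracle and BH-classifier attacks, and gave a bound for general attacks that is not attainable. We maximize the FDR over all attacks in finite samples. For independent $p$-values, the oracle attack is optimal under a shape condition that cannot be relaxed, and we evaluate its FDR with an explicit error bound. For an attacker with arbitrary partial knowledge of the true nulls, we find the exact worst-case FDR and an attack that attains it, provided that the honest $p$-values are i.i.d.\ with a concave distribution function. This attack is computable in polynomial time, and it can strictly outperform every attack that reports only zeros and ones. The FDR of the BH-classifier attack can fall short of the optimum by an amount arbitrarily close to one.
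\end{abstract}

\section{Introduction}

We study a network whose nodes send $p$-values to a central agent, which applies the Benjamini--Hochberg (BH) procedure~\cite{bh} at level $q$. \emph{An attacker has captured some of the nodes and chooses their reports without seeing the data of the honest nodes.} The question is how large the false discovery rate (FDR) can become. Since the central agent does not know the attacker's strategy, a useful answer has to cover every strategy.

FDR control over networks has been studied both without an adversary~\cite{ray,qute} and, in a distributed detection model, with Byzantine sensors~\cite{vempaty}. Our setting is that of Zhang, Pournaderi, Xiang, and Varshney~\cite{zhang}. Suppose that $n_0$ of the $n$ hypotheses are true nulls and that $m_0$ of these are captured. Their \emph{oracle attack} reports $0$ for the captured nulls and $1$ for the captured non-nulls, and Theorem~1 of~\cite{zhang} states that its FDR is
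\begin{equation}\label{eq:old}
\FDRo=m_0\,\E\left[\frac{1}{\Rt\vee1}\right]+\frac{q(n_0-m_0)}{n},
\end{equation}
where $\Rt$ is the number of rejections after the attack. Theorems~2 and~3 there treat the \emph{BH-classifier attack}, which replaces the true labels by the decisions of a local BH test. These results do not compare attacks, because $\Rt$ changes with the attack. Remark~1 of~\cite{zhang} points this out and offers a strategy-free bound, noting that it cannot be attained. A later bound for conformal novelty detection~\cite{zhang2} has the same form as~\eqref{eq:old}. Other works let the adversary observe the $p$-values that it does not control. Su~\cite{su} bounds the FDR when such an adversary chooses the non-null $p$-values. Chen, Szechtman, and Seri~\cite{chen} let it alter a given number of $p$-values, and they find its optimal move when that number is one. We know of no earlier identification of an optimal attack in the model of~\cite{zhang}.

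We make three contributions. First, we prove that no attack exceeds the oracle value~\eqref{eq:old} if the honest $p$-values are independent and their CDFs $F_i$ have $F_i(t)/t$ nonincreasing. We show that this condition is sharp, and we replace the expectation in~\eqref{eq:old} by the solution of a scalar equation (Theorem~\ref{thm:oracle} and Proposition~\ref{prop:nec}). Second, as our main result, we solve the attacker's problem exactly for \emph{any} information about the labels, when the honest $p$-values are i.i.d.\ with a concave CDF (Theorem~\ref{thm:main}). Third, we approximate the worst-case FDR in heterogeneous networks (Theorem~\ref{thm:het}), and we improve the BH-classifier attack without using any knowledge of the honest nodes (Proposition~\ref{prop:dom}).

The proofs use the reverse martingale view of the BH procedure~\cite{sts,hj}. Its use for attacks, together with binning and the ballot theorem, is due to~\cite{chen}. The main new ingredient is a monotonicity property of BH rejection counts (Lemma~\ref{lem:mono}), which lets an attacker carry out an optimal stopping rule on data that it never observes.

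\section{Problem Formulation}
\label{sec:form}

There are $n$ hypotheses with $p$-values $p_1,\dots,p_n$. The label $\theta_i$ is $1$ if hypothesis $i$ is a true null and $0$ otherwise. Labels may be fixed, as in~\cite{zhang}, or random, as in the two-group model~\cite{efron}. The captured nodes hold a fixed set $\Hc^a$ of $m\ge1$ hypotheses, and the honest nodes hold the complement $\Hc^h$. The division of these sets into nodes plays no role. Let $n_0$ and $m_0$ count the true nulls overall and in $\Hc^a$.

The attacker observes a random element $W$, which contains the captured $p$-values, any side information, and private randomness. An \emph{attack} is a measurable map from $W$ to reports $(\pt_i)_{i\in\Hc^a}\in[0,1]^m$. The central agent runs BH at level $q\in(0,1)$ on the reports and the honest $p$-values. That is, it finds the largest $k$ such that at least $k$ received values are at most $qk/n$, calls it $\Rt$, and rejects the hypotheses whose values are at most $q\Rt/n$. With $\Vt$ the number of false rejections, define
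\[
\FDRa=\E\left[\frac{\Vt}{\Rt\vee1}\right],\qquad
\FDR_{\max}=\sup_{\text{attacks}}\FDRa,\qquad
c_0=\frac qn\,\E[n_0-m_0].
\]

We make two standing assumptions. Given the honest labels, the honest null $p$-values are i.i.d.\ uniform on $[0,1]$ and independent of the honest non-null $p$-values. Also, $W$ and the captured labels are jointly independent of the honest $p$-values and labels. Where stated, we add one of the following conditions.
\begin{itemize}
\item[(S)] The honest $p$-values are independent, and each of their CDFs $F_i$ has $F_i(t)/t$ nonincreasing on $(0,q]$.
\item[(C)] The honest $p$-values are i.i.d., and their CDF $G$ is concave on $[0,q]$ with $G(q)>0$.
\end{itemize}
Condition (C) implies (S). Uniform $p$-values, $p$-values of two-sided Gaussian shift tests, and mixtures of these all have concave CDFs. Hence (S) covers the experiments of~\cite{zhang}, and (C) covers their two-group versions.

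Let $\ell_i=\Prob(\theta_i=1\mid W)$ for $i\in\Hc^a$. Sort these numbers as $\ell_{(1)}\ge\dots\ge\ell_{(m)}$ and put
\[
L_j=\ell_{(1)}+\dots+\ell_{(j)},\qquad L_0=0.
\]
An attacker that knows the labels has $L_j=\min\{j,m_0\}$. For an attacker that sees only its own $p$-values in the two-group model, $\ell_i$ is the local false discovery rate of~\cite{efron}.

For real $x\in[0,n]$ let $N(x)=|\{i\in\Hc^h:p_i\le qx/n\}|$. For $0\le j\le m$ let
\[
R_j=\max\{k\in\{0,\dots,n\}: j+N(k)\ge k\}.
\]
This is the number of rejections when $j$ reports are $0$ and the rest are $1$. It depends only on the honest data. If $f$ is a nondecreasing map of $\{0,\dots,n\}$ into itself, the largest $k$ with $f(k)\ge k$ satisfies $f(k)=k$, because $f(f(k))\ge f(k)$. Therefore
\begin{equation}\label{eq:fix}
R_j=j+N(R_j),\qquad R_j\ge R_{j-1}+1\quad(j\ge1),
\end{equation}
where the inequality holds because $k=R_{j-1}+1=j+N(R_{j-1})$ is feasible in the definition of $R_j$.

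The next lemma expresses every attack through the sequence $(R_j)$.

\begin{lemma}\label{lem:red}
Given an attack, list $\Hc^a$ as $i_1,\dots,i_m$ in nondecreasing order of the reports, breaking ties by any function of $W$. Put $a_j=n\pt_{i_j}/q$ and
\[
J=\max\{j\in\{1,\dots,m\}:R_j\ge a_j\},\qquad\max\varnothing=0.
\]
Then $\Rt=R_J$, the rejected captured hypotheses are $i_1,\dots,i_J$, and
\begin{equation}\label{eq:red}
\FDRa=c_0+\E\left[\frac{\ell_{i_1}+\dots+\ell_{i_J}}{R_J\vee1}\right]\le c_0+\E\left[\frac{L_J}{R_J\vee1}\right].
\end{equation}
Equality holds if $\ell_{i_1}\ge\dots\ge\ell_{i_m}$.
\end{lemma}

\begin{proof}
Let $A(k)=|\{j:a_j\le k\}|$, so that $\Rt=\max\{k:A(k)+N(k)\ge k\}$. The number of rejected captured hypotheses is $j=A(\Rt)$. Since $j+N(\Rt)\ge\Rt$, we have $\Rt\le R_j$. If $j\ge1$, then $a_j\le\Rt\le R_j$. So $j\le J$ in all cases. Conversely, $A(R_J)\ge J$ gives $R_J\le\Rt\le R_j$, and~\eqref{eq:fix} yields $J\le j$. Thus $j=J$ and $\Rt=R_J$.

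Given $W$ and the honest data, $\theta_i$ has mean $\ell_i$ for $i\in\Hc^a$. This gives the contribution of the captured nulls to~\eqref{eq:red}. The honest nulls are handled as in~\cite{by,zhang}. Condition on the honest labels, take an honest null $i$, and let $\Rt^{(i)}$ be the rejection count after $p_i$ is replaced by $0$. The usual leave-one-out identity is
\[
\frac{\ind\{p_i\le q\Rt/n\}}{\Rt\vee1}=\frac{\ind\{p_i\le q\Rt^{(i)}/n\}}{\Rt^{(i)}}.
\]
As $p_i$ is uniform and independent of $\Rt^{(i)}$, the expectation is $q/n$. Summing over $i$ gives $c_0$. The remaining claims follow from the definition of $L_j$.
\end{proof}

A \emph{zero-one attack} reports $0$ on a set $S=S(W)$ and $1$ elsewhere. It has $J=|S|$, so
\begin{equation}\label{eq:01}
\FDRa=c_0+\E\left[\frac{\sum_{i\in S}\ell_i}{R_{|S|}\vee1}\right].
\end{equation}
The oracle attack and the BH-classifier attack, on one node or several, are of this type.

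\section{Optimality of the Oracle Attack}
\label{sec:oracle}

Assume (S) and let $H(x)=\E N(x)=\sum_{i\in\Hc^h}F_i(qx/n)$. On $(0,n]$ the function $H$ is nondecreasing and $H(x)/x$ is nonincreasing, so $H$ is continuous there. For $1\le j\le m$, the ratio $(j+H(x))/x$ is strictly decreasing, at least $1$ at $x=j$, and at most $1$ at $x=n$. Hence there is a unique $r_j\in[j,n]$ with
\begin{equation}\label{eq:rj}
r_j=j+H(r_j),
\end{equation}
and $r_1<\dots<r_m$. This is the analogue, under attack, of the asymptotic threshold equation in~\cite{gw}.

\begin{theorem}\label{thm:oracle}
Suppose that the labels are fixed, that $m_0\ge1$, and that (S) holds. Then
\begin{equation}\label{eq:opt}
\FDR_{\max}=\FDRo=c_0+\E\left[\frac{m_0}{R_{m_0}}\right].
\end{equation}
Moreover, for $1\le j\le m$,
\begin{equation}\label{eq:explicit}
\left|\E\left[\frac{j}{R_j}\right]-\frac{j}{r_j}\right|\le\frac{\sqrt{r_j-j}}{2r_j}.
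\end{equation}
In particular, $\FDR_{\max}$ is within $1/(2\sqrt{r_{m_0}})$ of $q(n_0-m_0)/n+m_0/r_{m_0}$.
\end{theorem}

\begin{proof}
For $x\in[1,n]$ put $Y(x)=N(x)/x$ and
\[
\Fc_x=\sigma\bigl(\ind\{p_i\le qz/n\}: i\in\Hc^h,\ x\le z\le n\bigr).
\]
These $\sigma$-fields grow as $x$ decreases. For $x\le z$, condition (S) gives, almost surely,
\[
\Prob(p_i\le qx/n\mid\Fc_z)=\ind\{p_i\le qz/n\}\frac{F_i(qx/n)}{F_i(qz/n)}\ge\ind\{p_i\le qz/n\}\frac xz,
\]
with $0/0=0$. So $Y$ is a submartingale as $x$ decreases. Call $\tau$ a stopping time if it takes finitely many values in $[1,n]$ and $\{\tau\ge x\}\in\Fc_x$ for all $x$. Minima and maxima of stopping times are stopping times. By optional sampling,
\begin{equation}\label{eq:os}
\E Y(\tau)\ge\E Y(\tau')\quad\text{for stopping times }\tau\le\tau'.
\end{equation}

Take any attack and condition on $W$. This fixes the reports and leaves the law of the honest data unchanged. The event $\{\Rt\ge x\}$ is the union of the events $\{A(k)+N(k)\ge k\}$ over integers $k\ge x$. Thus $\Rt\vee1$ is a stopping time, and so is each $R_j$ with $j\ge1$.

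Let $K=\min\{J\vee1,m_0\}$. By Lemma~\ref{lem:red}, $R_K=\min\{\Rt\vee R_1,R_{m_0}\}$, which is a stopping time not exceeding $R_{m_0}$. The captured nulls contribute at most $\min\{J,m_0\}/(R_J\vee1)\le K/R_K$ to $\Vt/(\Rt\vee1)$. By~\eqref{eq:fix} and~\eqref{eq:os},
\[
\E\left[\frac{K}{R_K}\right]=1-\E Y(R_K)\le1-\E Y(R_{m_0})=\E\left[\frac{m_0}{R_{m_0}}\right].
\]
The oracle attack attains the right side by~\eqref{eq:01}. This proves~\eqref{eq:opt}.

For~\eqref{eq:explicit}, write $r=r_j$ and $D=H(r)/r-Y(r)$. Since $\E D=0$ and $\mathrm{Var}\,N(r)\le H(r)=r-j$,
\begin{equation}\label{eq:D}
\E D_+=\E D_-=\tfrac12\E|D|\le\frac{\sqrt{r-j}}{2r}.
\end{equation}
For a stopping time $\tau$, apply~\eqref{eq:os} to $\tau\wedge r\le r$ and to $r\le\tau\vee r$. Cancelling common terms gives
\begin{equation}\label{eq:split}
\E[Y(\tau);\tau<r]\ge\E[Y(r);\tau<r],\qquad
\E[Y(\tau);\tau\ge r]\le\E[Y(r);\tau\ge r].
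\end{equation}
Now consider $j/R_j-j/r=H(r)/r-Y(R_j)$. On $\{R_j<r\}$ it is positive, and by~\eqref{eq:split} its integral over this event is at most $\E D_+$. On $\{R_j\ge r\}$ it is nonpositive, and its integral is at least $-\E D_-$. Its expectation therefore lies in $[-\E D_-,\E D_+]$.
\end{proof}

\begin{remark}\label{rem:null}
The strategy-free bound of~\cite[Remark~1]{zhang} is $c_0+\E[m_0/(R_0\vee1)]$. Theorem~\ref{thm:oracle} replaces $R_0\vee1$ by $R_{m_0}\ge R_0+m_0$, and the new bound is attained. Suppose, for instance, that all honest hypotheses are true nulls. Then $Y$ is a martingale with mean $c_0$, so $\E[j/R_j]=1-c_0$ for all $j\ge1$. Also $\Prob(R_0>0)=c_0$, since this probability is the FDR when all reports are $1$. The earlier bound is then at least $m_0(1-q)$, whereas~\eqref{eq:opt} equals $1$.
\end{remark}

Without a shape condition the oracle attack can be very weak. Let $m=m_0=2$, and let all honest hypotheses be non-nulls with $p$-value $q$. The oracle attack causes $n$ rejections and has FDR $2/n$, while reporting one $0$ and one $1$ gives FDR $1$. In fact, every CDF excluded by (S) gives a counterexample.

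\begin{proposition}\label{prop:nec}
Let $F$ be a CDF on $[0,1]$ for which $F(t)/t$ is not nonincreasing on $(0,q]$. For all large $n$, there is a network with independent $p$-values, whose honest $p$-values have CDF $F$, in which $\FDRo<\FDR_{\max}$.
\end{proposition}

\begin{proof}
Choose $0<s<t\le q$ with $F(s)/s<F(t)/t$. Put $k=\lceil ns/q\rceil$ and $k'=\lceil nt/q\rceil$. For large $n$ we have $2\le k<k'\le n$, and right continuity gives $F(qk/n)/k<F(qk'/n)/k'$. Take one honest non-null with CDF $F$, and let $m=n-1$ and $m_0=k'-1$. Then $R_j=j+N(j+1)$, so $\E[j/R_j]=1-F(q(j+1)/n)/(j+1)$ for $j\ge1$. By~\eqref{eq:01}, reporting $0$ on only $k-1$ of the captured nulls beats the oracle attack.
\end{proof}

\section{Graded Attack Model}
\label{sec:graded}

We now allow the attacker to be uncertain about the labels. When few honest hypotheses are rejected, it would like only its most probable nulls to be rejected. When many are rejected, it would like more of its own hypotheses to join them. Lemma~\ref{lem:red} shows that intermediate reports can achieve this, since a report takes effect only if the BH threshold reaches it. Supply schedules adapt to unknown demand in a similar way~\cite{km}.

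Assume (C). Put $G_k=G(qk/n)$ for $1\le k\le n$ and $G_0=0$. The sequence $(G_k)$ is concave and nondecreasing, and $G_k>0$ for $k\ge1$. For an integer $i\ge1$ and a finite list $\mathbf B$ of positive integers, called points, define
\[
\rho_i(\mathbf B)=\max\bigl\{k\ge1: i+|\{l:B_l\le k\}|\ge k\bigr\}.
\]
As in~\eqref{eq:fix}, equality holds at the maximizer. For integers $2\le j\le r\le n$ and a function $u$ on $\{j-1,\dots,n\}$, let
\begin{equation}\label{eq:T}
(T_ju)(r)=r\,\E\left[\frac{u(\rho)}{\rho}\right],\qquad\rho=\rho_{j-1}(B_1,\dots,B_{r-j}),
\end{equation}
where the $B_l$ are i.i.d.\ on $\{1,\dots,r\}$ with CDF $G_k/G_r$.

\smallskip
\noindent{\bf Graded attack model:}
\begin{itemize}
\item[(1)] \emph{Set $U_1(r)=L_1$ for $1\le r\le n$. For $j=2,\dots,m$ and $j\le r\le n$, set}
\begin{equation}\label{eq:U}
U_j(r)=\max\{L_j,\ (T_jU_{j-1})(r)\}.
\end{equation}
\item[(2)] \emph{Let $t_j$ be the least $r\in\{j,\dots,n\}$ with $U_j(r)=L_j$, or $t_j=n/q$ if there is none. Let $a_j=\min_{l\ge j}t_l$.}
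\item[(3)] \emph{Report $qa_j/n$ for the hypothesis with the $j$th largest $\ell_i$.}
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose that (C) holds. For every $n$, $m$, and $q$, and every choice of the attacker's information $W$,
\begin{equation}\label{eq:main}
\FDR_{\max}=c_0+\E\left[\frac{U_m(R_m)}{R_m}\right],
\end{equation}
and the graded attack attains this value. Given $(G_k)$ and $(\ell_i)$, its reports and the conditional expectation $\E[U_m(R_m)/R_m\mid W]$ can be computed with $O(mn^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
Condition on $W$, so that the $L_j$ and $U_j$ are fixed. Let $\Gc_j=\sigma(R_m,\dots,R_j)$, and assign to each honest $p$-value the point $1\vee\lceil np_i/q\rceil$.

Let $j\ge2$. An event that specifies $R_m,\dots,R_j$, with $R_j=r$, depends only on which points exceed $r$ and on their positions. On this event exactly $r-j$ points are at most $r$, by~\eqref{eq:fix}. Conditionally on the event, these points are i.i.d.\ with CDF $G_k/G_r$. Since $R_{j-1}<r$, applying $\rho_{j-1}$ to them gives $R_{j-1}$. Hence
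\[
\E\left[\frac{u(R_{j-1})}{R_{j-1}}\,\Big|\,\Gc_j\right]=\frac{(T_ju)(R_j)}{R_j}.
\]
So $M_j=U_j(R_j)/R_j$ is the Snell envelope~\cite{snell} of the rewards $L_j/R_j$, read from $j=m$ down to $j=1$:
\[
M_1=\frac{L_1}{R_1},\qquad M_j=\max\left\{\frac{L_j}{R_j},\ \E[M_{j-1}\mid\Gc_j]\right\}.
\]

Take any attack and put $K=J\vee1$. For $j\ge2$, the event $\{K<j\}$ equals $\bigcap_{l\ge j}\{R_l<a_l\}$ and belongs to $\Gc_j$. Therefore
\begin{equation}\label{eq:tel}
\E M_m-\E M_K=\sum_{j=2}^m\E\bigl[(M_j-\E[M_{j-1}\mid\Gc_j])\,\ind\{K<j\}\bigr]\ge0.
\end{equation}
Since $L_J/(R_J\vee1)\le L_K/R_K\le M_K$, Lemma~\ref{lem:red} shows that no attack exceeds the right side of~\eqref{eq:main}.

We next show attainment. By Lemma~\ref{lem:mono} below and induction in~\eqref{eq:U}, each $U_j$ is nonnegative and nonincreasing. As $U_j\ge L_j$, it follows that
\begin{equation}\label{eq:thr}
U_j(r)=L_j\quad\Longleftrightarrow\quad r\ge t_j.
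\end{equation}
Let $J^*=\max\{j:R_j\ge t_j\}$, which is at least $1$ because $t_1=1$. For the graded attack, $a_j\le t_j$ gives $J\ge J^*$. Conversely, $a_J=t_l$ for some $l\ge J$, and then $R_l\ge R_J\ge t_l$, so $J^*\ge J$. Thus $K=J=J^*$.

On $\{K<j\}$ we have $R_j<t_j$, so~\eqref{eq:thr} gives $M_j=\E[M_{j-1}\mid\Gc_j]$. Every term in~\eqref{eq:tel} therefore vanishes. Also $M_K=L_K/R_K$ by~\eqref{eq:thr}. The sequence $(a_j)$ is nondecreasing and is assigned in decreasing order of $\ell_i$, so~\eqref{eq:red} holds with equality. This proves~\eqref{eq:main}.

For the computation, fix $i\ge1$ and $u$. For $i\le k\le n$ and $0\le y\le k-i$, let $f(k,y)=\E[u(\rho_i)/\rho_i]$ for $y$ i.i.d.\ points on $\{1,\dots,k\}$ with CDF $G_\cdot/G_k$. Then $f(k,k-i)=u(k)/k$. If $y<k-i$, points equal to $k$ do not affect $\rho_i$, so
\[
f(k,y)=\E f\bigl(k-1,\Bin(y,G_{k-1}/G_k)\bigr).
\]
The table $f$ takes $O(n^3)$ operations. With $i=j-1$ it gives $(T_ju)(r)=rf(r,r-j)$. With $i=m$ and $u=U_m$ it gives the required conditional expectation as $\E f(n,\Bin(n-m,G_n))$.
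\end{proof}

The upper bound in this proof applies even to an attacker that watches $R_m,R_{m-1},\dots$ and stops when it likes. An actual attacker can only stop when $R_j$ is above a preset level. The following lemma shows that this restriction costs nothing.

\begin{lemma}\label{lem:mono}
Suppose that (C) holds and $j\ge2$. If $u$ is nonnegative and nonincreasing, then so is $T_ju$.
\end{lemma}

We first treat uniformly distributed points. The weights below are of the Abel type that arises in counting forests; see~\cite{lw} for related monotonicity results on random trees.

\begin{lemma}\label{lem:unif}
Let $i\ge1$, $y\ge0$, and $r=y+i+1$. Let $\rho$ be the value of $\rho_i$ on $y$ i.i.d.\ uniform points in $\{1,\dots,r\}$, and put
\[
w_{i,y}(s)=\frac{r}{i+s}\,\Prob(\rho=i+s),\qquad0\le s\le y.
\]
Then $\sum_{s=0}^yw_{i,y}(s)=(i+1)/i$, and $w_{i,y+1}(s)\le w_{i,y}(s)$ for $0\le s\le y$.
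\end{lemma}

\begin{proof}
Let $N_0(k)$ count the points that are at most $k$. Then $N_0(k)/k$ is a martingale as $k$ decreases from $r$ to $1$, and $\rho$ is a stopping time for it. Hence $\E[i/\rho]=1-\E[N_0(\rho)/\rho]=1-y/r=(i+1)/r$. This is the first claim.

The ballot theorem~\cite{takacs} states the following. If $h$ exchangeable nonnegative integers have sum $b\le h$, then with probability $1-b/h$ their $l$th partial sum is less than $l$ for every $l=1,\dots,h$.

Put $k=i+s$. We have $\rho=k$ exactly when $N_0(k)=s$ and $N_0(k+l)-N_0(k)<l$ for $1\le l\le r-k$. The ballot theorem with $b=y-s$ and $h=r-k=y-s+1$ gives
\[
\Prob(\rho=k)=\binom ys\left(\frac kr\right)^s\left(\frac{y-s+1}{r}\right)^{y-s}\frac1{y-s+1}.
\]
Thus $w_{i,y}(s)=\binom ys(i+s)^{s-1}(y-s+1)^{y-s-1}r^{1-y}$. Increasing $y$ by one also increases $r$ by one, so
\[
\frac{w_{i,y+1}(s)}{w_{i,y}(s)}=(y+1)\left(1+\frac1{y-s+1}\right)^{y-s}\eta(r),\qquad\eta(x)=\frac{x^{y-1}}{(x+1)^y}.
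\]
The quantity $(1+\frac1{b+1})^b$ increases with $b$, since it is the increasing sequence $(1+\frac1{b+1})^{b+1}$ divided by a decreasing one. So the ratio is largest at $s=0$, where it equals $\eta(r)/\eta(y+1)$. Finally, $\eta'(x)/\eta(x)=(y-1-x)/(x(x+1))$ is negative for $x\ge y+1$, and $r>y+1$. The ratio is therefore at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Nonnegativity is clear. Fix $r$ with $j\le r<n$, and put $i=j-1$, $y=r-j$, and $\varphi(k)=u(k)/k$. The function $\varphi$ is nonincreasing. We show that $(T_ju)(r+1)\le(T_ju)(r)$.

\emph{Step 1: a common mixture representation.} Let $g=G_{r+1}-G_r$ and $C_k=G_k-gk$ for $0\le k\le r+1$. By concavity of $(G_k)$, the sequence $(C_k)$ is concave and nondecreasing, with $C_0=0$ and $C_r=C_{r+1}=:\gamma$. If $\gamma>0$, let $\nu$ be the law on $\{1,\dots,r\}$ with CDF $C_k/\gamma$. If $\gamma=0$, let $\nu$ be the point mass at $1$.

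For $x\in\{r,r+1\}$, a point with CDF $G_k/G_x$ on $\{1,\dots,x\}$ can be drawn from $\nu$ with probability $\alpha_x=\gamma/(\gamma+gx)$, and uniformly from $\{1,\dots,x\}$ otherwise. For $0\le z\le x-j$, let $\Phi_x(z)=x\,\E\varphi(\rho_i)$, where $\rho_i$ is evaluated on $z$ points from $\nu$ and $x-j-z$ uniform points in $\{1,\dots,x\}$, all independent. Then
\begin{equation}\label{eq:mix}
(T_ju)(r)=\E\Phi_r(Z),\qquad(T_ju)(r+1)=\E\Phi_{r+1}(Z'),
\end{equation}
where $Z\sim\Bin(y,\alpha_r)$ and $Z'\sim\Bin(y+1,\alpha_{r+1})$.

\emph{Step 2: $\E\Phi_{r+1}(Z')\le\E\Phi_{r+1}(Z)$.} By concavity, the CDF of $\nu$ at $k\le r$ is at least $k/r$. So $\nu$ is stochastically smaller than the uniform law on $\{1,\dots,r+1\}$. Lowering a point cannot decrease $\rho_i$. Hence $\Phi_{r+1}$ is nonincreasing on $\{0,\dots,y+1\}$.

It remains to check that $Z'$ is stochastically larger than $Z$. If $\gamma=0$, both are $0$. If $g=0$, they are $y+1$ and $y$. Otherwise $\alpha_x/(1-\alpha_x)=\gamma/(gx)$, and for $0\le z\le y$,
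\[
\frac{\Prob(Z'=z)}{\Prob(Z=z)}=\frac{\mathrm{const}}{y+1-z}\left(\frac r{r+1}\right)^z.
\]
Passing from $z<y$ to $z+1$ multiplies this by $\frac{y+1-z}{y-z}\cdot\frac r{r+1}$, which is at least $1$ because $y-z\le r$. The only other value of $Z'$ is $y+1$. So $Z'$ dominates $Z$ in likelihood ratio order, and hence stochastically.

\emph{Step 3: $\Phi_{r+1}(z)\le\Phi_r(z)$ for $0\le z\le y$.} Use the same $z$ points from $\nu$ for both values of $x$, and condition on them. They all lie in $\{1,\dots,r\}$. Put $i'=i+z$ and $y'=y-z$, so that $r=y'+i'+1$.

Let $\rho$ be the value of $\rho_i$ on all the points, and let $\rho'$ be the value of $\rho_{i'}$ on the uniform points alone. Then $\rho\le\rho'$. Given $\rho'=k$, exactly $k-i'$ uniform points lie in $\{1,\dots,k\}$, and they are i.i.d.\ uniform on that set. Together with the points from $\nu$, they determine $\rho$. Therefore
\[
\psi(k)=k\,\E[\varphi(\rho)\mid\rho'=k]
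\]
is the same for $x=r$ and $x=r+1$ when $i'\le k\le r-1$. For these $k$, the inequality $\rho\le k$ gives $\psi(k)\ge u(k)\ge u(r)$.

When $x=r+1$, the value $\rho'=r$ is also possible. In that case $(r-i')+z=r-i$ points are at most $r$. So $\rho=r$ and $\psi(r)=u(r)$.

In the notation of Lemma~\ref{lem:unif}, the conditional versions of $\Phi_r(z)$ and $\Phi_{r+1}(z)$ are
\[
\sum_{s=0}^{y'}w_{i',y'}(s)\,\psi(i'+s)\qquad\text{and}\qquad\sum_{s=0}^{y'+1}w_{i',y'+1}(s)\,\psi(i'+s).
\]
The two sets of weights have the same total. Subtracting $u(r)$ from $\psi$ thus preserves the difference of the two sums, and it removes the term $s=y'+1$. The difference equals
\[
\sum_{s=0}^{y'}\bigl(w_{i',y'}(s)-w_{i',y'+1}(s)\bigr)\bigl(\psi(i'+s)-u(r)\bigr),
\]
in which every factor is nonnegative. Averaging over the points from $\nu$ completes Step~3.

By Steps~2 and~3, $\E\Phi_{r+1}(Z')\le\E\Phi_{r+1}(Z)\le\E\Phi_r(Z)$. The lemma follows from~\eqref{eq:mix}.
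\end{proof}

\subsection{Heterogeneous networks}

When the honest $p$-values have different laws, $(R_j)$ need not be a Markov chain. The worst-case FDR still has a simple approximation in terms of the roots~\eqref{eq:rj}.

\begin{theorem}\label{thm:het}
Suppose that (S) holds, and let $v=\max_{1\le j\le m}L_j/r_j$. For every choice of $W$,
\[
-\frac1{2\sqrt{r_1}}\le\FDR_{\max}-c_0-\E v\le\frac7{\sqrt{r_1}}.
\]
\end{theorem}

\begin{proof}
Condition on $W$. Choose $j$ attaining $v$, and report $0$ for the $j$ largest $\ell_i$ and $1$ for the rest. Since $L_j\le j$ and $r_j\ge r_1$, equations~\eqref{eq:01} and~\eqref{eq:explicit} give the lower bound.

For the upper bound, take any attack. Put $r=r_1$, $K=J\vee1$, and
\[
\Delta=\sup_{r\le x\le n}\frac{|N(x)-H(x)|}{x}.
\]
The variable $\tau=R_K=\Rt\vee R_1$ is a stopping time, and by Lemma~\ref{lem:red} it suffices to bound $\E[L_K/\tau]$. If $\tau\ge r_K$, then $L_K/\tau\le v$. If $r\le\tau<r_K$, then
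\[
\frac K\tau=1-\frac{N(\tau)}\tau\le1-\frac{H(r_K)}{r_K}+\Delta=\frac K{r_K}+\Delta,
\]
so $L_K/\tau\le v+\Delta$. On $\{\tau<r\}$ we use $L_K/\tau\le1-Y(\tau)$. By~\eqref{eq:split} and~\eqref{eq:D} with $j=1$, followed by the Cauchy--Schwarz inequality,
\[
\E[L_K/\tau;\tau<r]\le\E(1-Y(r))_+\le\frac{1+\frac12\sqrt{r-1}}{r}\le\frac{\sqrt5}{2\sqrt r}.
\]

To bound $\E\Delta$, let $b_i=np_i/q$ for $i\in\Hc^h$, and let $\varepsilon_i$ be independent random signs. Symmetrization~\cite[Lemma~6.3]{lt} gives $\E\Delta\le2\E\Delta'$, where
\[
\Delta'=\sup_{r\le x\le n}\frac1x\Bigl|\sum_i\varepsilon_i\ind\{b_i\le x\}\Bigr|.
\]
The H\'ajek--R\'enyi inequality~\cite{hr} states that partial sums $S_l$ of independent random signs satisfy $\Prob(\max_l|S_l|/d_l\ge t)\le t^{-2}\sum_ld_l^{-2}$ for positive nondecreasing $d_l$. Condition on the $b_i$, sort those that are at most $n$, and take $d_l=b_{(l)}\vee r$. With $Q=\sum_{i:b_i\le n}(b_i\vee r)^{-2}$, the conditional mean of $\Delta'$ is at most $\int_0^\infty\min\{1,Q/t^2\}\,dt=2\sqrt Q$. Since $H(x\wedge n)\le x$ for $x\ge r$,
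\[
\E Q=\int_r^\infty\frac{2H(x\wedge n)}{x^3}\,dx\le\frac2r.
\]
Thus $\E\Delta\le4\sqrt{2/r}$. The claim follows because $4\sqrt2+\sqrt5/2<7$.
\end{proof}

Suppose, for example, that $q$ is fixed and that a fixed positive fraction of all hypotheses are honest Gaussian non-nulls with a fixed shift. Their CDF satisfies $F(t)/t\to\infty$ as $t\to0$, so $H(\epsilon n)>\epsilon n$ for some $\epsilon>0$. Then $r_1>\epsilon n$, and the error in Theorem~\ref{thm:het} is $O(n^{-1/2})$.

\subsection{Strengthening the BH-classifier attack}

The graded attack uses $G$. An attacker that knows only its own $\ell_i$ can still improve on a given zero-one attack, such as the BH-classifier attack. Let $S$ be the set on which that attack reports $0$, and let $s=|S|$. Sort $(\ell_i)_{i\in S}$ as $\ell'_1\ge\dots\ge\ell'_s$ and put $\Lambda_j=\ell'_1+\dots+\ell'_j$.

\smallskip
\noindent{\bf Graded classifier attack model:} \emph{For the $j$th hypothesis of $S$, report $\min\{1,q\Lambda_j/(n\ell'_j)\}$, or $1$ if $\ell'_j=0$. Report $1$ outside $S$.}

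\begin{proposition}\label{prop:dom}
Under the standing assumptions alone, the graded classifier attack has FDR at least that of the original zero-one attack. The inequality is strict if the event $\{s\ge1,\ R_s\ell'_s<\Lambda_s\}$ has positive probability.
\end{proposition}

\begin{proof}
We compare the random variables inside the expectations in~\eqref{eq:red} and~\eqref{eq:01}. Both vanish if $s=0$ or $\ell'_1=0$. Otherwise the new reports are nondecreasing in $j$, and $J=\max\{j\le s:R_j\ell'_j\ge\Lambda_j\}\ge1$. For $J<j\le s$ we have $R_j\ell'_j<\Lambda_j$, so~\eqref{eq:fix} gives
\[
\frac{\Lambda_{j-1}}{R_{j-1}}\ge\frac{\Lambda_j-\ell'_j}{R_j-1}>\frac{\Lambda_j}{R_j}.
\]
Hence $\Lambda_J/R_J\ge\Lambda_s/R_s$. The inequality is strict when $J<s$, which is the stated event.
\end{proof}

\section{Numerical Examples}

The following examples evaluate the formulas above. None of them uses simulation.

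\smallskip
\noindent\underline{\bf Ex. 1: A Gaussian network}
\smallskip

\noindent Take the parameters of~\cite{zhang}: $n=10^4$, $n_0=8000$, $m=2000$, $q=0.05$, and two-sided tests with non-null means uniform on $[1,1.5]$. Let $m_0=1600$, so that $c_0=0.032$. At the threshold $0.009$ the non-null CDF is about $0.0889$. This gives $H(1800)\approx200$ and $r_{m_0}\approx1800$. By Theorem~\ref{thm:oracle}, the largest FDR over all attacks is about $0.921$, with an error bound of about $0.004$.

\smallskip
\noindent\underline{\bf Ex. 2: Zero-one attacks are not optimal}
\smallskip

\noindent Let $n=3$, $m=2$, $q=0.06$, and $(\ell_{(1)},\ell_{(2)})=(1,0.8)$. The honest hypothesis is a true null with probability $1/2$ and has $p$-value $0$ otherwise. Then $G_2=0.52$, $G_3=0.53$, and $c_0=0.01$. By~\eqref{eq:01}, the best attack with one zero has FDR $0.750$, and the attack with two zeros has FDR $0.751$. Here $L_2=1.8$ lies between $(T_2U_1)(3)=81/53$ and $(T_2U_1)(2)=2$. The graded attack therefore reports $(0.02,0.06)$, and
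\[
\FDR_{\max}=0.01+0.47\cdot1+0.53\cdot0.6=0.798.
\]

\smallskip
\noindent\underline{\bf Ex. 3: The BH-classifier attack can be far from optimal}
\smallskip

\noindent Let $q<1/2$, and let all honest hypotheses be true nulls. Let the captured hypotheses follow a two-group model with null probability $\pi_0\in(0,1)$ and non-null density $2(1-p)$. The attacker sees only its $p$-values, so $\ell_i=\pi_0/(\pi_0+2(1-\pi_0)(1-p_i))$. By~\eqref{eq:01} and Remark~\ref{rem:null}, reporting $0$ for the largest $p$-value and $1$ for the others gives FDR $c_0+(1-c_0)\E\ell_{(1)}$. Hence $\FDR_{\max}\to1$ as $m\to\infty$.

Now let $\beta$ be the fraction of the $m$ captured hypotheses that a local BH test rejects. Let $\delta$ be the uniform distance between their empirical CDF and their true CDF. The true CDF is at most $2t$, so $\beta\le2q\beta+\delta$, and $\beta\to0$ in probability. The proportion of true nulls among the zeros of the BH-classifier attack thus tends to $\pi_0$. Its FDR is
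\[
c_0+(1-c_0)\pi_0+o(1)\le q+\pi_0+o(1).
\]
For small $q$ and $\pi_0$, the gap to $\FDR_{\max}$ is arbitrarily close to one. It is suggested in~\cite{zhang} that this attack approximates the oracle attack when $\beta$ is small. The example shows that small $\beta$ is not sufficient: the two formulas compared there involve different counts $\Rt$.

\section{Discussion}

Theorems~\ref{thm:oracle} and~\ref{thm:main} give attained bounds that hold for every attack strategy, and they provide a benchmark for any proposed attack. Several questions remain. For heterogeneous honest nodes and unknown labels, we have determined the worst case only up to the error in Theorem~\ref{thm:het}, which is small only when $r_1$ is large. Without (S), Lemma~\ref{lem:red} and Proposition~\ref{prop:dom} still apply, but we have no efficient method for finding an optimal attack. We have also assumed that the captured and honest data are independent, whereas~\cite{zhang} permits dependence among all non-null $p$-values. Finally, the central agent was taken to run the ordinary BH procedure. The optimal attack offers a starting point for the game in which the central agent also chooses its rule.

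\end{document}
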